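\documentclass[11pt,fleqn,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scrH}{\mathcal{H}}
\newcommand{\scrX}{\mathcal{X}}
\newcommand{\scrP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\NC}{\mathsf{NC}}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\title{The Price of Pseudo-monotonicity: Lower Bounds for Strong Convergence to the Minimal Norm Solution under an Error Bound}
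\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duvocelle, Meier, Staudigl and Vuong proved that an anchored forward-backward-forward method converges strongly to the minimal norm solution of a Lipschitz, weakly continuous, pseudo-monotone variational inequality. We show that the passage from monotone to pseudo-monotone maps has a price which no algorithm can avoid. Assume an error bound with exponent $q\geq1$ and with condition number $\kappa$ above an absolute constant. In infinite dimensions, every randomized algorithm with $k$ operator evaluations has worst-case error at least of order $(\kappa/(\sqrt{k}\log k))^{1/(2q-1)}$. This holds for all large $k$ if $q>1$, and for $k$ between $\kappa^2$ and an exponential in $\kappa$ if $q=1$. The anchored method attains this bound up to the logarithm. With the same parameters it has error $O((\kappa/k)^{1/(2q)})$ on monotone problems, so the two classes have different convergence exponents for every $q>1$. The hard operators are pointwise positive multiples of gradients of convex functions, and one of their zeros is known in advance.
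\end{abstract}

\section{Introduction}

Equilibrium models in a Hilbert space often lead to variational inequalities (VIs) with many solutions. Strongly convergent methods typically single out one of them, most often the solution of minimal norm. Duvocelle, Meier, Staudigl and Vuong \cite{DMSV} achieve this by adding an anchoring step in the spirit of Halpern \cite{Hal} to Tseng's forward-backward-forward (FBF) method \cite{Tse}. Their main advance over the earlier scheme of Gibali and Thong \cite{GT} is that the operator need only be \emph{pseudo-monotone}. This paper addresses two issues left open by their theorem. The first is whether another method could converge faster. The second is whether the weaker monotonicity assumption costs anything.

\subsection{Rates of strong convergence}

The qualitative theory suggests that it costs little. For weakly continuous maps, both the weak convergence of FBF \cite{BCV} and the strong convergence of its anchored and inertial variants \cite{DMSV,TGSV} carry over from monotone to pseudo-monotone problems. Speed matters, however. In the application of \cite{DMSV}, dynamic user equilibrium, each evaluation of the operator requires a simulation of the whole traffic network.

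For monotone problems a good deal is known. Anchoring yields optimal rates for the \emph{residual} \cite{YR,PR}, and rates for gap functions of hierarchical monotone VIs are proved in \cite{SY,DMSS}. The distance to the selected solution is a more delicate quantity. Zhang, Chen, Xu and Zhang \cite{ZCXZ} show that zero-respecting first-order methods cannot approximate the optimal value of a convex selection problem at any uniform rate. Some regularity must therefore be assumed, and the customary choice is a H\"older error bound \cite{FP}. Under such a bound, Barros, Guigues, Behling and Santos \cite{BGBS} recently proved rates in norm for Halpern iterations in best approximation problems. None of these results separates pseudo-monotone from monotone maps. This leads to the following question.

\medskip
\emph{Under the same Lipschitz constant and the same error bound, is the minimal norm solution harder to compute for pseudo-monotone maps than for monotone maps?}
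\medskip

We show that it is, and we determine the pseudo-monotone rate up to a logarithm.

\subsection{Methodological contribution}

Let $q$ be the exponent and $\kappa$ the condition number of the error bound. Our main result, Theorem \ref{th:lower}, is a lower bound for all randomized algorithms. For $\kappa$ above an absolute constant, $q>1$ and small $\eps$, it says that relative accuracy $\eps$ requires $\kappa^2\eps^{-(4q-2)}$ evaluations, up to a constant and a squared logarithm. The same holds for $q=1$ if $\kappa$ exceeds a constant multiple of $\log(1/\eps)$. Theorem \ref{th:upper} shows that the method of \cite{DMSV} needs $O(\kappa^2\eps^{-(4q-2)})$ evaluations in general and $O(\kappa\eps^{-2q})$ on monotone problems. These upper bounds use standard arguments and are of the same kind as those in \cite{BGBS}. We include them for comparison; the new result is the lower bound.

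The difficulty is to build an operator which is pseudo-monotone, Lipschitz, satisfies the error bound at every scale, and still reveals only one direction per evaluation. We start from the distances $d_0\leq\dots\leq d_n$ to nested convex sets and form a smoothed version of the convex function $\max_i25^{-i}(d_i-t)_+$. The smoothing width $t$ is itself a linear function of the point. The length of the gradient varies by an exponentially large factor, but its \emph{direction} varies slowly. Pseudo-monotonicity depends only on the direction, so we are free to choose a new length. Max-type hard functions go back to Nemirovski and Yudin \cite{NY}, and smoothed versions of them are used in \cite{GN}. Our treatment of randomized algorithms adapts the robust zero-chain technique of \cite{WS,CDHS}.

Section \ref{sec:prelims} fixes notation. Section \ref{sec:main} states and proves the two theorems. Section \ref{sec:appl} converts them into evaluation counts for black-box equilibrium solvers.

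\section{Preliminaries}\label{sec:prelims}

Throughout, $\scrH$ is a real, separable, infinite-dimensional Hilbert space. For a nonempty closed convex set $\scrX$, we write $P_\scrX$ for the projector and $\NC_\scrX$ for the normal cone. We put $a_+=\max\{a,0\}$. The problem $\VI(\scrX,F)$ asks for $x\in\scrX$ with $0\in F(x)+\NC_\scrX(x)$, and $\scrX_*$ denotes its solution set.

\begin{definition}
A map $F:\scrH\to\scrH$ is \emph{pseudo-monotone} on $\scrX$ if, for all $x,y\in\scrX$,
\[
\inner{F(x),y-x}\geq0\ \Rightarrow\ \inner{F(y),y-x}\geq0.
\]
It is a \emph{rescaled convex gradient} if $F(x)=\lambda(x)\nabla\Phi(x)$ for a differentiable convex function $\Phi$ and a function $\lambda:\scrH\to(0,\infty)$.
\end{definition}

A rescaled convex gradient is pseudo-monotone on $\scrH$, because $\nabla\Phi$ is monotone. We need the following standard properties of distance functions; see \cite{BC}.

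\begin{lemma}\label{lem:dist}
Let $D$ be a nonempty closed convex subset of a Euclidean space, $g(w)=w-P_D(w)$ and $d=\norm{g}$. Then $g$ is nonexpansive, and $d$ is convex and $1$-Lipschitz. Outside $D$, the function $d$ is continuously differentiable with $\nabla d=g/d$, and
\[
\inner{\nabla d(w),w-c}\geq d(w)\qquad\forall c\in D.
\]
\end{lemma}

In particular, $\nabla d$ is locally Lipschitz outside $D$, and its derivative has norm at most $1/d$ almost everywhere. Recall also that a locally Lipschitz map on an open subset of a Euclidean space, whose derivative has norm at most $M$ almost everywhere, is $M$-Lipschitz on every segment in that set.

\section{A Lower Bound for Pseudo-monotone VIs}\label{sec:main}

Fix $L,R>0$ and $\kappa,q\geq1$. The first two assumptions are those of \cite{DMSV}, together with a bound on the norm of the solution.

\begin{assumption}\label{ass:F}
The map $F:\scrH\to\scrH$ is $L$-Lipschitz, sequentially weak-to-weak continuous, and pseudo-monotone on $\scrX$.
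\end{assumption}

\begin{assumption}\label{ass:sol}
The set $\scrX_*$ is nonempty, closed and convex, and $p:=P_{\scrX_*}(0)$ satisfies $\norm p\leq R$.
\end{assumption}

\begin{assumption}\label{ass:EB}
For all $z\in\scrX$ and $v\in F(z)+\NC_\scrX(z)$,
\[
\norm v\geq\frac{LR}{\kappa}\min\{\Delta,\Delta^q\},\qquad\text{where }\Delta=\frac{\dist(z,\scrX_*)}{R}.
\]
\end{assumption}

For $q=1$ this is the usual linear error bound. Let $\scrP(\kappa,q)$ be the class of problems $\VI(\scrX,F)$ satisfying Assumptions \ref{ass:F}--\ref{ass:EB}.

\subsection{Algorithmic Setting}

An \emph{algorithm with $k$ evaluations} knows $\scrX,L,R,\kappa,q$. It evaluates $F$ at points $x_1,\dots,x_k\in\scrH$ and returns a point $x_{k+1}\in\scrH$. Each $x_j$ is a measurable function of a random seed and of the earlier answers. The points need not be bounded or lie in the span of the answers, and projections are free. Our main result is the following.

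\begin{theorem}\label{th:lower}
Put $\kappa_0=2\cdot10^5$. Let $q\geq1$, $\kappa\geq\kappa_0$ and $k\geq1$ satisfy
\begin{equation}\label{eq:range}
\kappa\,k^{q-1}\geq\kappa_0\log_2(2k).
\end{equation}
For every algorithm with $k$ evaluations there is a rescaled convex gradient $F$ such that $\VI(\scrH,F)$ belongs to $\scrP(\kappa,q)$ and, with probability at least $9/10$,
\[
\norm{x_{k+1}-p}\geq\frac R{17}\min\left\{1,\left(\frac{\kappa}{\kappa_0\sqrt k\,\log_2(2k)}\right)^{\frac1{2q-1}}\right\}.
\]
Moreover, $F$ can be required to vanish at a prescribed point of norm $R$ which is known to the algorithm.
\end{theorem}

Condition \eqref{eq:range} holds for all $k$ if $q\geq2$, and for all large $k$ if $q>1$. For $q=1$ it means $2k\leq2^{\kappa/\kappa_0}$. We have not optimized the constants. The last assertion shows that the bound is due to the selection of $p$ alone.

We compare this with the method of \cite[Algorithm 1]{DMSV}:
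\begin{equation}\label{eq:FBF}
\begin{aligned}
z^k&=P_\scrX[x^k-\gamma F(x^k)],\\
r^k&=z^k+\gamma(F(x^k)-F(z^k)),\\
x^{k+1}&=(1-\alpha_k-\beta_k)x^k+\beta_kr^k.
\end{aligned}
\end{equation}
We use the parameters
\begin{equation}\label{eq:par}
x^0=P_\scrX(0),\quad\gamma=\frac1{2L},\quad\beta_k=\frac12,\quad\alpha_k=2^{-i}\ \text{ for }2^i\leq k+4<2^{i+1}.
\end{equation}
They are admissible in \cite{DMSV} and do not depend on $R$, $\kappa$ or $q$.

\begin{theorem}\label{th:upper}
On every problem in $\scrP(\kappa,q)$, the iterates \eqref{eq:FBF}--\eqref{eq:par} satisfy, for all $k\geq1$,
\[
\norm{x^k-p}\leq12R\left(\frac{12\kappa}{\sqrt k}\right)^{\frac1{2q-1}}.
\]
If $F$ is monotone on $\scrX$, they also satisfy
\[
\norm{x^k-p}\leq12R\left(\frac{16\kappa}{k}\right)^{\frac1{2q}}.
\]
\end{theorem}

\subsection{Complexity Analysis}

Replacing $F$ by $F(R\,\cdot)/(LR)$ and $\scrX$ by $\scrX/R$, we assume in this subsection that $L=R=1$. We construct a finite-dimensional operator in five lemmas and then prove the two theorems.

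Fix an integer $n\geq63$ and numbers $\sigma\in(0,1/4]$ and $h>0$. Let $E=\R\times\R^n$, with points $w=(s,\xi)$ and standard basis $e_0,\dots,e_n$. Put
\[
\ell=\log_2(n+1)\geq6,\qquad t(w)=\frac{\sigma s}5,\qquad b=\nabla t=\frac\sigma5e_0.
\]
Thus $(n+1)^{1/\ell}=2$ and $\norm b\leq1/20$. For $0\leq i\leq n$ define
\[
D_i=\{(s,\xi)\mid0\leq s\leq h,\ \ \xi_j\geq\sigma s\text{ for }j\leq i,\ \ \xi_j\geq0\text{ for }j>i\}.
\]
Then $D_0\supset\dots\supset D_n$. Write $g_i(w)=w-P_{D_i}(w)$ and $d_i=\norm{g_i}$. We usually omit the argument $w$.

\begin{lemma}\label{lem:chain}
For every $w=(s,\xi)$ the following hold.
\begin{itemize}
\item[(a)] The first coordinate of $P_{D_i}(w)$ is at most $s_+$.
\item[(b)] $d_{i-1}\leq d_i\leq d_{i-1}+5t_+$ for $1\leq i\leq n$.
\item[(c)] $d_n\leq d_0+\min\{s_+,h\}$.
\item[(d)] $d_i\geq\frac45(\sigma s-\xi_j)$ for $1\leq j\leq i$.
\end{itemize}
\end{lemma}

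\begin{proof}
If a point of $D_i$ has first coordinate above $s_+$, lowering that coordinate to $s_+$ keeps the point in $D_i$ and brings it closer to $w$. This gives (a). If $(s',\xi')=P_{D_{i-1}}(w)$, then raising $\xi_i'$ by $\sigma s'\leq\sigma s_+=5t_+$ gives a point of $D_i$. This proves (b). For (c), note that $P_{D_0}(w)=(\min\{s_+,h\},\xi_+)$ and $(0,\xi_+)\in D_n$. Finally, $D_i$ lies in the half-space $\{\xi_j\geq\sigma s\}$ and $\sqrt{1+\sigma^2}\leq5/4$, which gives (d).
\end{proof}

Let $\ell'=\ell/(\ell-1)$, and define
\begin{align*}
f(w)&=\max\Big\{\sum_{i=0}^ny_id_i(w)-\norm y_{\ell'}\,t(w)\ \Big|\ y\in\R^{n+1}_+,\ \sum_{i=0}^n25^iy_i\leq1\Big\},\\
\phi(w)&=\Big(\sum_{i=0}^nd_i(w)^\ell\Big)^{1/\ell}-t(w),\qquad C=\{\phi\leq0\}.
\end{align*}
Since $t$ is linear, $f$ is a maximum of convex functions. It is therefore convex, and it is also nonnegative and Lipschitz. The function $\phi$ is convex and $3$-Lipschitz, and
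\begin{equation}\label{eq:sandwich}
D_n\subset C\subset\{d_n\leq t\}.
\end{equation}
The complement of $C$ is the union of the open sets
\[
\Omega_0=\{d_0>2t_+\},\qquad\Omega_1=\{\phi>0,\ t>0\}.
\]
Indeed, $\phi\geq d_0-t>0$ on $\Omega_0$. Conversely, a point with $t\leq0$ outside $\Omega_0$ has $d_0=0$. Hence it has $s=0$, and it lies in $D_n$.

The next lemma computes $f$ and its gradient.

\begin{lemma}\label{lem:f}
We have $f=0$ on $C$. Outside $C$, the function $f$ is positive and continuously differentiable. More precisely:
\begin{itemize}
\item[(a)] On $\Omega_1$, the value $f$ is the unique $\rho>0$ with $\sum_i(d_i-25^i\rho)_+^\ell=t^\ell$. Put
\[
a_i=\frac{(d_i-25^if)_+}t,\qquad B=\sum_i25^ia_i^{\ell-1},\qquad N=\sum_{i:\,a_i>0}a_i^{\ell-1}\nabla d_i-b.
\]
Then $\sum_ia_i^\ell=1$ and $\nabla f=N/B$.
\item[(b)] On $\Omega_1$, let $m$ be the largest index with $a_m>0$. If $m\geq1$, then
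\begin{equation}\label{eq:last}
25^{m-1}f<\tfrac14t,\qquad d_{m-1}<\tfrac54t,\qquad d_m<\tfrac{25}4t.
\end{equation}
\item[(c)] On $\Omega_0$ we have $f=d_0-t$. On $\Omega_0\cap\Omega_1$ we have $B=1$ and $N=\nabla d_0-b$.
\end{itemize}
\end{lemma}

\begin{proof}
By H\"older's inequality, the objective defining $f$ is at most $\norm y_{\ell'}\phi$. Hence $f=0$ on $C$.

(a) The sum exceeds $t^\ell$ at $\rho=0$ and decreases strictly until it vanishes. So the root $\rho$ exists and is unique. Define $a_i$ and $B$ with $\rho$ in place of $f$. For every feasible $y$,
\[
\sum_iy_id_i\leq\sum_iy_i(25^i\rho+ta_i)\leq\rho+t\norm y_{\ell'},
\]
with equality for $y_i=a_i^{\ell-1}/B$. Thus $f=\rho$. The function $(w,\rho)\mapsto\sum_i((d_i-25^i\rho)_+/t)^\ell$ is continuously differentiable on $\{t>0,\rho>0\}$, because the $i$th term vanishes near any point with $d_i=0$. Its derivative in $\rho$ at the root is $-\ell B/t\neq0$. By the implicit function theorem, $f$ is continuously differentiable. Where $a_i>0$ we have
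\begin{equation}\label{eq:da}
t\nabla a_i=\nabla d_i-25^i\nabla f-a_ib.
\end{equation}
Differentiating $\sum_ia_i^\ell=1$ now gives $B\nabla f=N$.

(b) Since $a_m>0$ and $a_{m-1}\leq1$, Lemma \ref{lem:chain}(b) gives
\[
25^mf<d_m\leq d_{m-1}+5t\leq25^{m-1}f+6t.
\]
This yields the first inequality in \eqref{eq:last}, and then the other two.

(c) If $t>0$, the point lies in $\Omega_1$, and $d_0>2t$ forces $m=0$ by \eqref{eq:last}. Hence $a_0=1$, and all claims follow. If $t\leq0$, all $d_i$ equal $d_0$. The objective is then at most $\norm y_1(d_0-t)\leq d_0-t$, with equality at $y=(1,0,\dots,0)$.
\end{proof}

We extend $N$ to $\Omega_0$ by $N=\nabla d_0-b$. Then $N$ is a positive multiple of $\nabla f$ everywhere outside $C$. The following estimate is the key step. It shows that the weights $25^i$ do not affect the regularity of $N$.

\begin{lemma}\label{lem:N}
Outside $C$, the map $N$ is locally Lipschitz and $\frac1{10}\leq\norm N\leq3$. Its derivative satisfies $\norm{N'}\leq1/d_0$ almost everywhere on $\Omega_0$, and $\norm{N'}\leq32\ell/t$ almost everywhere on $\Omega_1$.
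\end{lemma}

\begin{proof}
On $\Omega_0$ the claims follow from Lemma \ref{lem:dist}. Consider $\Omega_1$. Each term $a_i^{\ell-1}\nabla d_i$ is locally Lipschitz where $d_i>0$, and it vanishes near any point with $d_i=0$. H\"older's inequality and $\sum_ia_i^\ell=1$ give
\begin{equation}\label{eq:holder}
\sum_ia_i^{\ell-1}\leq2,\qquad\sum_ia_i^{\ell-2}\leq4.
\end{equation}
In particular $\norm N\leq3$. If $m=0$, then $\norm N\geq19/20$. If $m\geq1$, then $P_{D_m}(w)\in D_i$ for all $i\leq m$. Lemma \ref{lem:dist} therefore gives $\inner{\nabla d_i,g_m}\geq d_i\geq ta_i$ whenever $a_i>0$. Hence $\inner{N+b,g_m}\geq t$, and by \eqref{eq:last},
\[
\norm N\geq\frac t{d_m}-\norm b\geq\frac4{25}-\frac1{20}>\frac1{10}.
\]

We next claim that
\begin{equation}\label{eq:key}
\sum_i25^ia_i^{\ell-2}\leq8B.
\end{equation}
This is clear if $m=0$. Let $m\geq1$. Some $j\leq m$ has $a_j\geq(n+1)^{-1/\ell}=1/2$. If $j<m$, then $d_{m-1}\geq d_j\geq t/2$, so $a_{m-1}\geq1/4$ by \eqref{eq:last}. Whether $j<m$ or $j=m$, we obtain $B\geq25^{m-1}4^{1-\ell}$. Since $\ell\geq6$, it follows that
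\[
\sum_{i\leq m}25^i\leq27\cdot25^{m-1}\leq27\cdot4^{\ell-1}B\leq8^{\ell-1}B.
\]
H\"older's inequality with the weights $25^i$ bounds the left side of \eqref{eq:key} by
\[
B^{\frac{\ell-2}{\ell-1}}\Big(\sum_{i\leq m}25^i\Big)^{\frac1{\ell-1}}\leq8B,
\]
which proves the claim.

Where $a_i>0$, we have $d_i\geq ta_i$, and \eqref{eq:da} gives $t\norm{\nabla a_i}\leq2+3\cdot25^i/B$. Terms with $a_i=0$ have zero derivative. By the product rule, \eqref{eq:holder} and \eqref{eq:key}, almost everywhere
\[
t\norm{N'}\leq\sum_ia_i^{\ell-2}+(\ell-1)\sum_ia_i^{\ell-2}\Big(2+\frac{3\cdot25^i}B\Big)\leq4+32(\ell-1)\leq32\ell.\qedhere
\]
\end{proof}

We now give this direction field a new length. Define
\[
\mu=\min\{\phi_+,t_+\}+\ell\,(d_0-2t_+)_+,\qquad
G=\begin{cases}\dfrac{\mu N}{40\ell}&\text{outside }C,\\[1ex]0&\text{on }C.\end{cases}
\]

\begin{lemma}\label{lem:G}
The map $G$ is a $1$-Lipschitz rescaled convex gradient on $E$ with zero set $C$. With $\Delta=\dist(w,C)$,
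\begin{equation}\label{eq:EB}
\norm{G(w)}\geq\frac{\sigma\Delta}{2400\ell}\quad\text{for all }w,\qquad\norm{G(w)}\geq\frac\Delta{1000}\quad\text{if }\Delta\geq2h.
\end{equation}
\end{lemma}

\begin{proof}
The function $\mu$ vanishes on $C$ and is positive on $\Omega_0\cup\Omega_1$. The function $f^2/2$ is convex and differentiable. Its gradient is zero on $C$ and is a positive multiple of $N$ elsewhere. So $G$ is a rescaled convex gradient with zero set $C$.

The Lipschitz constant of $\mu$ is at most $3+1.1\ell\leq2\ell$. On $\Omega_0$ we have $\mu\leq\ell d_0$, and on $\Omega_1\setminus\Omega_0$ we have $\mu\leq t$. By Lemma \ref{lem:N}, almost everywhere outside $C$,
\[
\norm{(\mu N)'}\leq6\ell+\mu\norm{N'}\leq38\ell.
\]
Hence $G$ is $1$-Lipschitz on every segment that avoids $C$. If a segment $[w,w']$ contains a point $c\in C$, then $\norm{G(w)}\leq3\mu(w)/(40\ell)\leq\norm{w-c}$, and likewise for $w'$. Adding these bounds gives $\norm{G(w)-G(w')}\leq\norm{w-w'}$.

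For \eqref{eq:EB}, let $w\notin C$, and note that $\norm G\geq\mu/(400\ell)$. Suppose first that $\phi\leq t$, and let $c=P_{D_n}(w)$. Then $\norm{w-c}=d_n\leq t+\phi\leq2t$, so $\phi(c)=-t(c)\leq-0.9\,t$. By convexity of $\phi$, the point $w+\theta(c-w)$ with $\theta=\phi/(\phi+0.9\,t)$ lies in $C$. Therefore $\Delta\leq\theta(t+\phi)\leq2\phi\leq2\mu$. If instead $\phi>t$, then $\mu\geq t_++(d_0-2t_+)_+$. By \eqref{eq:sandwich} and Lemma \ref{lem:chain}(c),
\[
\Delta\leq d_0+s_+\leq(d_0-2t_+)_++(2+5/\sigma)t_+\leq6\mu/\sigma.
\]
In both cases $\mu\geq\sigma\Delta/6$, which gives the first bound.

Finally, let $\Delta\geq2h$. Lemma \ref{lem:chain}(c) gives $d_0\geq\Delta-h\geq\Delta/2\geq h$. Hence $s\leq h+d_0\leq2d_0$ and $2t_+\leq d_0/5$. It follows that $\mu\geq\frac45\ell d_0\geq\frac25\ell\Delta$, which gives the second bound.
\end{proof}

The last lemma limits what one evaluation reveals. For $1\leq j\leq n$, call $w$ \emph{$j$-quiet} if $\xi_j\geq0$ and $\xi_i\geq2\xi_j$ for all $i>j$. Let $E_j$ be the span of $e_0,\dots,e_j$.

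\begin{lemma}\label{lem:quiet}
There is a continuous map $G_j:E\to E_j$, depending only on $(s,\xi_1,\dots,\xi_j)$, which agrees with $G$ at all $j$-quiet points.
\end{lemma}

\begin{proof}
Let $w$ be $j$-quiet. For $i\leq j$, the set $D_i$ is the product of a subset of $E_j$ with $\R_+^{n-j}$, and the last $n-j$ coordinates of $w$ are nonnegative. Hence $g_0,\dots,g_j$ lie in $E_j$ and are determined by $(s,\xi_1,\dots,\xi_j)$. We show that the same is true of $G(w)$.

\textbf{Case 1:} $2\xi_j\geq\sigma s$. Then $\xi_i\geq\sigma s_+$ for all $i>j$. The projection onto $D_j$ leaves these coordinates unchanged, so $P_{D_j}(w)\in D_n$ by Lemma \ref{lem:chain}(a). Thus $g_i=g_j$ for all $i\geq j$. The claim follows, since $G(w)$ is a linear combination of $b,g_0,\dots,g_n$ with coefficients determined by $t,d_0,\dots,d_n$.

\textbf{Case 2:} $2\xi_j<\sigma s$. Then $t>0$, and $d_j>2t$ by Lemma \ref{lem:chain}(d). Hence $\phi>t$ and $\mu=t+\ell(d_0-2t)_+$. Moreover, \eqref{eq:last} forces $m\leq j$. So $f$ is the unique root of $\sum_{i\leq j}(d_i-25^i\rho)_+^\ell=t^\ell$, and $N$ involves only indices $i\leq j$. The claim follows again.

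Which case occurs depends only on $s$ and $\xi_j$. We may therefore take
\[
G_j(w)=P_{E_j}G(s,\xi_1,\dots,\xi_j,2\xi_j,\dots,2\xi_j).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Put $\Lambda=\log_2(2k)$ and choose
\[
S=\max\Big\{1,\Big(\frac{\kappa_0\Lambda\sqrt k}\kappa\Big)^{\frac2{2q-1}}\Big\},\qquad n=64k,\qquad\sigma=\sqrt{\frac Sn},\qquad h=\frac1{2S}.
\]
By \eqref{eq:range} we have $S\leq k$, so $\sigma\leq1/8$. Also $\ell\leq7\Lambda$. Let
\[
\eta=4^{-n}\sigma h/8,\qquad w^0=(1,4\eta,4^2\eta,\dots,4^n\eta)\in E.
\]
Given orthonormal vectors $u_0,\dots,u_n\in\scrH$, let $U:E\to\scrH$ be the linear isometry with $Ue_i=u_i$, and set
\[
F(x)=UG(w^0+U^*x).
\]
We take $-u_0$ to be the prescribed unit vector. The other $u_i$ are chosen in Step 3.

\emph{Step 1: the problem lies in $\scrP(\kappa,q)$.} By Lemma \ref{lem:G}, $F$ is a $1$-Lipschitz rescaled convex gradient. It is sequentially weak-to-weak continuous because $U^*$ has finite rank. Its zero set is $\scrX_*=\{x\mid w^0+U^*x\in C\}$, and
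\[
\Delta:=\dist(x,\scrX_*)=\dist(w^0+U^*x,C).
\]
Since $w^0-e_0\in D_n$, the point $-u_0$ is a solution. In particular $\norm p\leq1$.

If $\Delta\geq2h$, Assumption \ref{ass:EB} follows from \eqref{eq:EB} and $\kappa\geq1000$. If $\Delta<2h=1/S$, then \eqref{eq:EB} and $2400\cdot7\cdot8\leq\kappa_0$ give
\[
\norm{F(x)}\geq\frac{\sqrt S}{\kappa_0\Lambda\sqrt k}\,\Delta\geq\frac{S^{1-q}}\kappa\,\Delta\geq\frac{\Delta^q}\kappa.
\]

\emph{Step 2: $p$ has a large component along each of $u_1,\dots,u_n$.} We have $p=U(w^*-w^0)$, where $w^*=(s^*,\xi^*)=P_C(w^0)$. Compare $w^*$ with the point $(h,\sigma h,\dots,\sigma h)\in D_n$. Since $Sh=1/2$ and $h\leq1/2$,
\[
(1-s^*)^2\leq\norm{w^*-w^0}^2\leq(1-h)^2+Sh^2\leq1-h.
\]
Thus $s^*\geq h/2$. Lemma \ref{lem:chain}(d) and \eqref{eq:sandwich} give $\sigma s^*-\xi_j^*\leq\frac54t(w^*)=\sigma s^*/4$. Hence $\xi_j^*\geq3\sigma h/8$, and
\begin{equation}\label{eq:p}
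\inner{p,u_j}=\xi_j^*-4^j\eta\geq\sigma h/4\qquad(1\leq j\leq n).
\end{equation}

\emph{Step 3: hiding the directions.} Consider a simulated run with points $\tilde x_1,\dots,\tilde x_{k+1}$, in which the $i$th query receives the answer $UG_i(w^0+U^*\tilde x_i)$. This answer involves only $u_0,\dots,u_i$. So the random vector $\tilde x_i$ is defined as soon as $u_0,\dots,u_{i-1}$ have been chosen.

Fix an orthonormal basis of $\scrH$ containing $u_0$. The coefficients of any random vector in this basis tend to zero almost surely, and hence in probability. For $j=1,\dots,n$ in turn, we can therefore choose a nonrandom, unused basis vector $u_j$ such that
\[
\mathbb P\Big(\max_{i\leq\min\{j,k+1\}}\abs{\inner{\tilde x_i,u_j}}>\eta\Big)\leq\frac1{10n}.
\]
With probability at least $9/10$, we then have $\abs{\inner{\tilde x_i,u_j}}\leq\eta$ for all $i\leq k+1$ and $i\leq j\leq n$. On this event each point $w^0+U^*\tilde x_i$ is $i$-quiet, because $4^i-1\geq0$ and $4^{i+1}-1\geq2(4^i+1)$. By Lemma \ref{lem:quiet} and induction on $i$, the simulated run coincides with the true run on $F$.

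On the same event, \eqref{eq:p} gives $\inner{p-x_{k+1},u_j}\geq\sigma h/8$ for all $j>k$. Consequently
\[
\norm{x_{k+1}-p}\geq\frac{\sigma h}8\sqrt{n-k}=\frac{\sqrt{63/64}}{16\sqrt S}\geq\frac1{17\sqrt S},
\]
which is the asserted bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Drop the iteration index, write $x^+$ for the next iterate, and put $v=x-r$ and $y=x-z$. Then
\[
x^+=x-\alpha x-\tfrac12v,\qquad2v\in F(z)+\NC_\scrX(z),\qquad\norm{v-y}\leq\tfrac12\norm y.
\]
The last relation implies $\inner{v,y}\geq\frac12\norm v^2+\frac38\norm y^2$ and $\norm v\leq\frac32\norm y$. Pseudo-monotonicity gives $\inner{v,z-p}\geq0$. Therefore, as in \cite{DMSV},
\[
\norm{r-p}^2=\norm{x-p}^2-2\inner{v,y}-2\inner{v,z-p}+\norm v^2\leq\norm{x-p}^2,
\]
and $\norm{x^+-p}\leq(1-\alpha)\norm{x-p}+\alpha\norm p$. Since $\norm{x^0-p}\leq\norm p\leq1$, all iterates satisfy $\norm{x^k-p}\leq1$ and $\norm{x^k}\leq2$.

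Let $\norm u\leq1$. Expand $\norm{x^+-u}^2$, and use $\norm{\alpha x+v/2}^2\leq8\alpha^2+\frac12\norm v^2$ and $2\alpha\norm y\leq8\alpha^2+\frac18\norm y^2$. This gives
\begin{equation}\label{eq:rec}
\norm{x^+-u}^2\leq(1-2\alpha)\norm{x-u}^2-\inner{v+2\alpha u,z-u}-\tfrac19\norm v^2+16\alpha^2.
\end{equation}
Put $\theta(\alpha)=(72\kappa^2\alpha)^{1/(4q-2)}$ for the first assertion and $\theta(\alpha)=(8\kappa\alpha)^{1/(2q)}$ for the second. We claim that $j$ consecutive steps with the same $\alpha$ satisfy
\begin{equation}\label{eq:block}
\norm{x^{k+j}-p}\leq e^{-\alpha j}\norm{x^k-p}+3\theta(\alpha).
\end{equation}
This is trivial if $\theta>1$. Assume $\theta\leq1$, so that $8\alpha\leq\theta^2$ in both cases.

\textbf{Case 1:} $F$ is pseudo-monotone. Take $u=p$ and $\Delta=\dist(z,\scrX_*)$. Since $p=P_{\scrX_*}(0)$, we have $\inner{p,p-z}\leq\Delta$. By Assumption \ref{ass:EB}, the two middle terms of \eqref{eq:rec} add up to at most
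\[
2\alpha\Delta-\frac{\min\{\Delta^2,\Delta^{2q}\}}{36\kappa^2}.
\]
This is positive only if $\Delta\leq\theta^2$, so it is always at most $2\alpha\theta^2$. Hence $\norm{x^+-p}^2\leq(1-2\alpha)\norm{x-p}^2+4\alpha\theta^2$, and \eqref{eq:block} follows by iteration.

\textbf{Case 2:} $F$ is monotone. Let $u$ solve the strongly monotone problem $-4\alpha u\in F(u)+\NC_\scrX(u)$. Monotonicity gives $\inner{v+2\alpha u,z-u}\geq0$ and $\inner{u,u-p}\leq0$. The latter implies $\norm u\leq1$ and
\[
\norm{u-p}^2\leq\inner{p,p-u}\leq\dist(u,\scrX_*)\leq\norm{u-p}.
\]
So $\dist(u,\scrX_*)\leq1$, and Assumption \ref{ass:EB} gives $\dist(u,\scrX_*)^q\leq4\kappa\alpha$. Thus $\norm{u-p}\leq\theta$. Iterating \eqref{eq:rec} yields $\norm{x^{k+j}-u}\leq e^{-\alpha j}\norm{x^k-u}+\sqrt{8\alpha}$, and the triangle inequality gives \eqref{eq:block}.

To conclude, put $\theta_i=\theta(2^{-i})$. Then $\theta_2\geq1$ and $\theta_i\leq\sqrt2\,\theta_{i+1}$. The block with $\alpha_k=2^{-i}$ has $2^i$ steps, and $\sqrt2(9/e+3)<9$. By \eqref{eq:block} and induction, the error at the start of this block is at most $9\theta_i$. Inside the block it is at most $12\theta_i$. Since $\alpha_k\leq2/k$, we obtain $\norm{x^k-p}\leq12\,\theta(2/k)$, which proves both assertions.
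\end{proof}

\section{Application to Black-Box Equilibrium Solvers}\label{sec:appl}

The solvers of \cite{DMSV,TGSV} access the traffic model only through evaluations of the delay operator, and these evaluations dominate the cost. It is therefore natural to express our bounds as evaluation counts. Let $\mathsf K(\eps)$ be the least $k\geq1$ for which some algorithm with $k$ evaluations has error at most $\eps R$, with probability at least $1/2$, on every problem in $\scrP(\kappa,q)$. Define $\mathsf K_{\mathrm{mon}}(\eps)$ in the same way for the monotone problems in this class.

\begin{corollary}
Let $\kappa\geq\kappa_0$ and $0<\eps<1/17$. Suppose that $q>1$ and $\eps$ is sufficiently small, or that $q=1$ and $\kappa\geq M\log(1/\eps)$ for a suitable absolute constant $M$. Then, with constants $c_q,C_q>0$ depending only on $q$,
\[
\frac{c_q\,\kappa^2\eps^{-(4q-2)}}{\log^2(\kappa/\eps)}\leq\mathsf K(\eps)\leq C_q\,\kappa^2\eps^{-(4q-2)},\qquad\mathsf K_{\mathrm{mon}}(\eps)\leq C_q\,\kappa\,\eps^{-2q}.
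\]
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{th:upper}, since an iteration uses two evaluations. Let $k$ be the integer part of the claimed lower bound, with $c_q\leq1$. We may assume $k\geq1$. Then $\log_2(2k)$ is at most $\log(\kappa/\eps)$ times a constant depending only on $q$. For small $c_q$, the bound in Theorem \ref{th:lower} therefore exceeds $\eps R$. Either hypothesis ensures \eqref{eq:range}, so $\mathsf K(\eps)\geq k+1$.
\end{proof}

For example, let $q=2$ and fix $\kappa\geq\kappa_0$. Monotone problems can be solved with $O(\eps^{-4})$ evaluations, whereas pseudo-monotone problems require at least a constant times $\eps^{-6}/\log^2(1/\eps)$. Adaptive step sizes, inertia and hyperplane projections all fall within our model, so none of them improves the exponent $6$.

Our hard operators are not delay operators of traffic networks, and their feasible set is the whole space. The corollary limits what can be deduced from Assumptions \ref{ass:F}--\ref{ass:EB}. A solver for dynamic user equilibrium with a better guaranteed exponent must use further properties of the traffic model.

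\section{Conclusions and Perspectives}

Under an error bound, and in the parameter range of Theorem \ref{th:lower}, the anchored FBF method of \cite{DMSV} is worst-case optimal up to a logarithmic factor. For $q>1$, no algorithm on pseudo-monotone problems can match the exponent that this method achieves on monotone ones. The loss already occurs for rescaled convex gradients with a known zero. We do not know whether the logarithm can be removed from Theorem \ref{th:lower}. Our hard operator also depends on the number of evaluations, and we leave open whether a single operator can force the same rate for infinitely many $k$.

\end{document}
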